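# The sharp partial correlation threshold for screening under arbitrary factor designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge partial correlation screening ranks predictors by a regularized version of their partial correlation with the response, given all other predictors. We ask how large the true partial correlations must be for the important variables to be found, and answer this for Gaussian factor designs with arbitrary loadings and idiosyncratic variances. With $n$ observations, $p$ predictors and $s$ important variables, the threshold is $(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$. Above it, a method built on self-consistent ridge partial variances recovers the true model by solving polynomially many convex programs. The method needs neither the covariance matrix nor a bound on its condition number, and the errors need only a finite variance. For a bounded number of factors it allows every $s=o(n/\log p)$. Below the threshold, with normal errors, no method succeeds on any design with $o(s)$ factors, even if the covariance matrix is known. We also give a sharp bound on the number of partial variances that are overestimated.

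## 1 Introduction

When predictors greatly outnumber observations, a regression analysis usually begins by discarding most of them. Sure independence screening (Fan and Lv, 2008) does this by marginal correlation, which can mislead when the predictors are dependent. Wang and Leng (2016) rank minimum-norm or ridge regression coefficients instead (HOLP). Following Wang, Dutta and Roy (2021), Wang, Nguyen, Dutta and Roy (2025) adjust each ridge coefficient by a ridge partial variance. The result is the ridge partial correlation (RPC).

The motivation for RPC is the population partial correlation $\rho_j$ of $y$ and $x_j$ given the other predictors, which vanishes exactly for the unimportant variables. Yet $\rho_j$ does not appear in the theory of RPC. That theory is phrased through coefficients and requires a condition number $O(n^\tau)$ with $\tau<1/5$. Six of the seven simulation designs of Wang et al. (2025) are factor models. The one on which RPC visibly improves on HOLP has a condition number of order $p$. This raises a question. *On such designs, do the partial correlations alone determine whether the important variables can be found, and can an efficient method find them whenever this is possible?*

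Earlier work gives partial answers.

- Sharp selection thresholds are known for orthogonal or independent designs (Genovese et al., 2012; Butucea et al., 2018) and for some sparse correlation matrices (Ji and Jin, 2012).
- Factor-adjusted methods (Wang, 2012; Fan, Ke and Wang, 2020) need factors strong enough to be estimated by principal components.
- Misra, Vuffray and Lokhov (2020) give guarantees for sparse graphical models in terms of partial correlations alone, but search over all small subsets.
- The closest work is the rescaled lasso of Kelner, Koehler, Meka and Rohatgi (2024), which is efficient on every $r$-factor design. From order $(s^2+r)\log p$ observations it attains prediction error $O\{\sigma^2(s^2+r)\log p/n\}$. This bound ensures that $x_j$ is retained only when $\rho_j^2$ exceeds a multiple of $(s^2+r)\log p/n$.

Here we replace that requirement by $(\sqrt{2\log p}+\sqrt{2\log s})^2/n$. We also show that the constant is exact for each individual design with $r=o(s)$. The method lets the ridge penalties vary across predictors and measures them in units of the partial variances they produce. The iteration that finds these units is a form of the smart scaling of Kelner et al. (2024). There are two new ingredients. First, the units are accurate up to any fixed relative error for all but $O(r)$ predictors. Second, selection can be alternated with a bias correction on small held-out blocks, which neutralizes the exceptional predictors without identifying them.

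Section 2 gives the method and the theorems, Section 3 treats computation, and Section 4 discusses limitations. All proofs are in the supplement.

## 2 Self-consistent ridge partial correlation screening

We write $a_n\prec b_n$, or $b_n\succ a_n$, for $a_n=o(b_n)$. The Euclidean norm is $\|\cdot\|$, and $e_j$ is the $j$th standard basis vector.

### 2.1 Linear regression model

We observe $n$ independent copies of
$$y=x^\top\beta+\epsilon,\qquad x=Lf+z .\tag{1}$$
Here $f\sim\mathcal N(0,I_r)$, $z\sim\mathcal N(0,D)$ and $\epsilon$ are independent. The loading matrix $L\in\mathbb R^{p\times r}$ and $D=\operatorname{diag}(D_1,\dots,D_p)$, with all $D_j>0$, are arbitrary. Thus $\Sigma=\operatorname{cov}(x)=LL^\top+D$. We take $r\ge1$ and allow $L=0$. Let $t=\{j:\beta_j\ne0\}$, $s=|t|$ and $\sigma^2=\operatorname{var}(\epsilon)>0$.

The partial variance of $x_j$ and its partial correlation with $y$ are
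$$\pi_j=\min_{v:\,v_j=1}v^\top\Sigma v\ \ge D_j,\qquad \rho_j=\frac{\beta_j\sqrt{\pi_j}}{(\sigma^2+\beta_j^2\pi_j)^{1/2}} .\tag{2}$$
Put
$$N=\frac n{\log p},\qquad \mu_0=\sqrt{\frac{2\log p}n},\qquad \rho^*=\mu_0+\sqrt{\frac{2\log s}n}.$$

### 2.2 The screening method

Let $\xi_j$ be the $j$th diagonal entry of $(X^\top X+\lambda I)^{-1}$. RPC evaluates (2) with the ridge coefficient for $\beta_j$, the penalized residual mean square for $\sigma^2$, and $1/(n\xi_j)$ for $\pi_j$. The numbers $1-\lambda\xi_j$ are nonnegative and sum to at most $n$. So when $p\succ n$, most ridge partial variances are close to $\lambda/n$, whatever the $\pi_j$ are.

A common penalty can fail even with one factor. Let $x_1,x_2$ have unit variances and correlation $1/2$, let the other predictors be independent standard normal, and let $y=2x_1-x_2+\epsilon$. If $p\succ n^2$, then $XX^\top+\lambda I$ is a multiple of the identity up to relative error $o_P(n^{-1/2})$. RPC then reduces to marginal correlation, and $x_2$ is independent of $y$. (The consistency theorem stated for RPC therefore needs a further hypothesis. We do not use it.)

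Our method takes a fixed margin $a\in(0,1)$ and a tolerance $\delta=\delta_n\to0$. Put
$$\eta=\frac1{\delta\sqrt N},\qquad \kappa=\frac1{1+a}.$$
Version (a) is for few important variables and uses $M=0$. Version (b) is for few factors. It uses $M=\lceil1/\zeta\rceil+1$, with $\zeta$ from assumption A4 below.

Set aside $M$ auxiliary blocks of $\lceil\delta n\rceil$ observations each. From now on $(X,Y)$ denotes the remaining main block. **Each block is divided by the square root of its number of rows.**

**Definition 1.** For $d\in(0,\infty)^p$, let
$$\psi_j(d)=\min_{v:\,v_j=1}\Big\{\|Xv\|^2+\eta^2\Big(\sum_k\sqrt{d_k}\,|v_k|\Big)^2\Big\}.$$
We call $d$ *self-consistent* if $\psi_j(d)\ge(1-\delta)d_j$ for all $j$.

By the Cauchy–Schwarz inequality, $\psi_j(d)$ is the infimum of the ridge partial variance $1/[\{X^\top X+\operatorname{diag}(\lambda_k)\}^{-1}]_{jj}$ over all penalties with $\sum_kd_k/\lambda_k\le\eta^{-2}$.

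**Step 1 (partial variances).** Start from $d_j=\|X_j\|^2$. While some $j$ has $\psi_j(d)<(1-\delta)d_j$, replace that $d_j$ by $(1-\delta)d_j$. Then divide column $j$ of every block by $\sqrt{d_j}$. The later steps use these units.

**Step 2 (pilot fit).** Let $\hat\beta^{(0)}$ minimize $\|Y-Xb\|+\eta\|b\|_1$. Put $\hat\sigma=\|Y-X\hat\beta^{(0)}\|$ and $\mu=(1+a)\hat\sigma\mu_0$. Let $h_j$ be the shortest vector with $\|X^\top h_j-e_j\|_\infty\le2\eta$. Put $H=(h_1,\dots,h_p)$ and $\Delta=H^\top X-I$.

**Step 3, version (a).** Let $b$ minimize $\|b\|_1$ subject to $\|H^\top(Y-Xb)\|_\infty\le\mu$. Put $\hat\beta=b+H^\top(Y-Xb)$.

**Step 3, version (b).** Let $\tau_m=3\max(\mu,\hat\sigma N^{-m\zeta/2})$ and $\omega(u)=(\mu-\kappa|u|)_+$. For $m=1,\dots,M$, let $(X',Y')$ be the $m$th auxiliary block and do the following.

1. Starting from $b=0$, replace $b$ by a solution $b^+$ of
$$\min_{u}\Big\{\tfrac12\|Y-Xu\|^2+\sum_j\omega(b_j)|u_j|\ :\ \|u-\hat\beta^{(m-1)}\|_\infty\le\tau_{m-1}\Big\}.\tag{3}$$
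Do this $\lceil\log^2n\rceil$ times, and put $A=\{j:|b_j|>\mu/2\}$.
2. For each $j$, let $g_j$ be the shortest vector with $g_j^\top X'_k=\Delta_{jk}$ for $k\in A$ and $|g_j^\top X'_k|\le\eta$ for $k\notin A$. Put $G=(g_1,\dots,g_p)$.
3. Put $\hat\beta^{(m)}=b+H^\top(Y-Xb)-G^\top(Y'-X'b)$.

Finally, put $\hat\beta=\hat\beta^{(M)}$.

**Step 4 (ranking).** Put $\hat R_j=\hat\beta_j/(\hat\sigma^2+\hat\beta_j^2)^{1/2}$, and let $\gamma^K$ index the $K$ largest $|\hat R_j|$.

In the original units, $\hat R_j$ is the plug-in estimate of (2) with $d_j$ for $\pi_j$. Ties between minimizers are broken by any rule that depends only on the Gram matrices of the blocks. If a program is infeasible, the method returns zero.

Steps 2 and 3 borrow several standard devices. The pilot is the square-root lasso (Belloni, Chernozhukov and Wang, 2011). The $h_j$ are debiasing vectors (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), and the program in version (a) follows Juditsky and Nemirovski (2011). Without its constraint, (3) is the local linear approximation (Zou and Li, 2008) of the minimax concave penalty (Zhang, 2010).

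### 2.3 Screening consistency

All model parameters may depend on $n$. We use the following assumptions.

- **A1.** The predictors follow the factor model in (1).
- **A2.** The law of $\epsilon/\sigma$ is fixed, with mean zero and variance one.
- **A3.** $p\ge n$, $s\ge1$ and $s+r\prec N$.
- **A4.** Either (a) $s^2\prec N$, or (b) $r\le N^{1/2-\zeta}$ for a fixed $\zeta>0$. The corresponding version of the method is used.

The tolerance must tend to zero slowly:
$$\delta\ge1/\log N,\qquad s+r\prec N\delta^3,\qquad\text{and, in version (a),}\quad s^2\prec N\delta^2.\tag{4}$$
Such a $\delta$ exists under A3 and A4. Apart from the choice of version, $\zeta$ and $\delta$, the method uses no knowledge of $s$ or $r$. It uses none of $\Sigma$ or $\sigma$.

The first theorem describes what Step 1 estimates.

**Theorem 1.** *Assume A1, A3 and the first two conditions in (4).*

*(i) We have $\min_jd_j/\pi_j\ge1-o_P(1)$. For each fixed $\theta\in(0,1)$,*
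$$\#\{j:\pi_j\le\theta d_j\}\le\#\{j:D_j\le\theta d_j\}\le\{1+o_P(1)\}\frac r{1-\theta}.$$

*(ii) Let $p\succ n^2r$. Fix an integer $k\ge2$ and $\theta\in(1-1/k,1)$. Suppose that an estimator $d$, computed from the design, satisfies $\min_jd_j/\pi_j\ge1-o_P(1)$ for every sequence of $r$-factor designs. Then, for some such sequence, $\#\{j:\pi_j\le\theta d_j\}\ge kr$ with probability tending to one.*

As $\theta\downarrow1-1/k$, the bound $r/(1-\theta)$ tends to $kr$. So the constant in (i) cannot be improved. The exceptional predictors may well be important ones, but the next theorem shows that they cost nothing.

**Theorem 2.** *Assume A1–A4 and (4). If $\min_{j\in t}|\rho_j|\ge(1+4a)\rho^*$, then*
$$P\Big(\min_{j\in t}|\hat R_j|>(1+2a)\mu_0>\max_{j\notin t}|\hat R_j|\Big)\to1 .$$
*In particular, with probability tending to one, thresholding recovers $t$ exactly and $t\subset\gamma^K$ for all $K\ge s$.*

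The converse holds design by design.

**Theorem 3.** *Assume A1 and A3, with normal errors, and fix $a\in(0,1)$. Take any sequence of factor covariance matrices $\Sigma$ for which $r\prec s$ or $L=0$. For every selector $\hat t$, even one that knows $\Sigma$, $\sigma$ and $s$, there are coefficient vectors with $|t|=s$ and $\min_{j\in t}|\rho_j|\ge(1-a)\rho^*$ such that $P(\hat t=t)\to0$.*

Since $a$ is arbitrary, $\rho^*$ is the minimax threshold over $r$-factor designs throughout A3 and A4. If also $r\prec s$, it is the threshold for each single design. The loadings and idiosyncratic variances then affect the boundary only through the $\rho_j$.

## 3 Statistical computation

Let $V=\max_j\Sigma_{jj}/\pi_j$ be the largest variance inflation factor. On the event used to prove Theorem 1, each $d_j$ starts below $2\Sigma_{jj}$ and stays above $\pi_j/2$. Step 1 therefore makes at most $p\delta^{-1}\log(4V)$ updates, each needing at most $p$ convex quadratic programs.

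Step 2 solves one second-order cone program and $p$ quadratic programs. Step 3 solves one linear program in version (a), and $M(p+\lceil\log^2n\rceil)$ quadratic programs in version (b). Every program has $O(n+p)$ variables and constraints, and their number is polynomial in $p$ and $\log V$. Neither $L$ nor the factors are estimated.

## 4 Discussion

For factor designs, the partial correlation that motivates RPC locates the selection boundary exactly, and self-consistent ridge penalties attain that boundary.

There is evidence that the exponent $1/2$ in A4 cannot be raised for efficient methods. Let $(y,x)$ be normal with covariance $I-\frac{s+1}{s+2}ww^\top$. Here $w$ is a unit vector with $s+1$ nonzero entries of equal magnitude, one of them at $y$. This is model (1) with $r\le s$ and $|\rho_j|=1/2$ on $t$. An exact selector would detect the negative spike $w$, by trying each coordinate as the response and checking its output on new data. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) show that low-degree polynomials need roughly $s^2$ observations for this task. That is not an unconditional lower bound.

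The results have two main limitations. The method costs much more than the $O(n^2p)$ operations of RPC, and we make no claim about its performance in small samples. Also, the sharp constant uses the independence of the idiosyncratic terms, so the autoregressive design of Wang et al. (2025) is not covered.

---

# Supplement

## S1 Some notations

- $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $\ell_j^\top$ is the $j$th row of $L$.
- In the main block, $X=FL^\top+Z$ and $Y=X\beta+\varepsilon$. A generic block has design $X'$ and error $\varepsilon'$.
- In the proofs of the upper bounds, inequalities hold for large $n$ on an event whose probability tends to one. Each $o(1)$ is a deterministic sequence that does not depend on $j$, $v$ or the iteration. Constants $C,C_1,C_2$ depend only on $a$.

By (4), $\mu_0\prec\eta$ and $(s+r)\eta^2\to0$. In version (a), $s\eta\to0$. In version (b), $r\eta\le N^{-\zeta}\log N$. The main block has $\{1-o(1)\}n$ rows.

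## S2 Some useful lemmas

**Lemma 1.** *With probability tending to one, for every block and every $v$,*
$$\big|\|X'v\|-\|v\|_\Sigma\big|\le o(1)\big(\|v\|_\Sigma+\eta\|D^{1/2}v\|_1\big).\tag{S1}$$
*Consequently, for some $\nu_n\to0$,*
$$\big|\|X'v\|^2-\|v\|_\Sigma^2\big|\le\nu_n\big(\|v\|_\Sigma^2+\eta^2\|D^{1/2}v\|_1^2\big).\tag{S2}$$

*Proof.* Let $W$ be an $n'\times p$ standard normal matrix, $g$ a standard normal vector, and $\mathcal K\subset\mathbb R^p$ a bounded set. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for an absolute constant $c_0$,
$$E\sup_{u\in\mathcal K}\big|\|Wu\|-\sqrt{n'}\|u\|\big|\le c_0\,E\sup_{u\in\mathcal K}|g^\top u| .$$
Take $\mathcal K=\{\Sigma^{1/2}v:\|v\|_\Sigma+\eta\|D^{1/2}v\|_1\le1\}$. Since $\|L^\top v\|\le\|v\|_\Sigma$,
$$|x^\top v|\le\|f\|\,\|v\|_\Sigma+\|D^{-1/2}z\|_\infty\|D^{1/2}v\|_1 .$$
Hence $E\sup_{\mathcal K}|g^\top u|\le\sqrt r+\sqrt{2\log(2p)}/\eta$. This is $o(\sqrt{n'})$ because $n'\ge\delta n$. Markov's inequality and homogeneity give (S1) for the finitely many blocks, and (S2) follows. ∎

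**Lemma 2.** *Let $\alpha,\gamma\ge0$, and suppose that $c^\top v\le\alpha\|X'v\|+\gamma\|v_{A^c}\|_1$ for all $v$. Then there is a $g$ with $\|g\|\le\alpha$ such that $X'^\top g-c$ vanishes on $A$ and has entries at most $\gamma$ in absolute value.*

*Proof.* The right side of the hypothesis is the support function of the compact convex set
$$\{X'^\top g+u:\|g\|\le\alpha,\ u_A=0,\ \|u\|_\infty\le\gamma\}.$$
By the separation theorem, $c$ lies in this set. ∎

## S3 Proof of Theorem 1

**Part (i).** Work on the event of Lemma 1. We claim that $d_j\ge(1-2\nu_n)\pi_j$ for all $j$ throughout Step 1. This holds initially, by (S2) with $v=e_j$.

While the claim holds, $d_k\ge D_k/2$ for every $k$, so (S2) gives
$$\psi_j(d)\ge(1-\nu_n)\min_{v_j=1}\|v\|_\Sigma^2=(1-\nu_n)\pi_j .$$
An updated value of $d_j$ exceeds the value $\psi_j(d)$ that triggered the update. So the claim persists, Step 1 terminates, and the first assertion holds.

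From here through Section S4, except in part (ii), we use the units produced by Step 1. Thus $\ell_j$ is divided by $\sqrt{d_j}$, both $D_j$ and $\pi_j$ are divided by $d_j$, and $\beta_j$ is multiplied by $\sqrt{d_j}$. Inequalities (S1) and (S2) are unchanged. The claim and the stopping rule become
$$D_j\le\pi_j\le1+o(1),\qquad(1-\delta)\|v\|_\infty^2\le\|Xv\|^2+\eta^2\|v\|_1^2\quad\text{for all }v.\tag{S3}$$

Let $J=\{j:D_j\le\theta\}$ and $k=|J|$. We may assume $k>r$. Let $P$ be the orthogonal projection onto the vectors supported on $J$ that satisfy $L^\top v=0$. Its trace is at least $k-r$, so $P_{jj}\ge1-r/k$ for some $j\in J$. The vector $v=Pe_j$ satisfies
$$v_j=\|v\|^2=P_{jj},\qquad\|v\|_\Sigma^2\le\theta P_{jj},\qquad\|v\|_1\le1+\sqrt k\,\|e_j-v\|\le1+\sqrt r .$$
Substituting in (S3) and using (S2),
$$(1-\delta)P_{jj}^2\le(1+\nu_n)\theta P_{jj}+2\eta^2(1+\sqrt r)^2 .$$
Since $r\eta^2\to0$, we get $1-r/k\le P_{jj}\le\theta+o(1)$. This is the stated bound on $k$. The remaining inequality follows from $\pi_j\ge D_j$.

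**Part (ii).** Use unnormalized data and $D=I$. Then
$$\pi_j=1+\ell_j^\top\Big(I+\sum_{i\ne j}\ell_i\ell_i^\top\Big)^{-1}\ell_j .$$

In a first model, each factor loads on its own $k$ predictors with loading $c$. The other $p'=p-kr$ predictors have zero loadings. The first $kr$ partial variances equal $\pi^0=1+c^2/\{1+(k-1)c^2\}$. Fix $c$ so large that $\theta\pi^0>1$.

In a second model, give the other $p'$ predictors independent $\mathcal N(0,uI_r)$ loadings, where $1/p\prec u\prec1/(n\sqrt{pr})$. Such a $u$ exists because $p\succ n^2r$. With probability tending to one, the sum of $\ell_i\ell_i^\top$ over these predictors has smallest eigenvalue at least $p'u/2\to\infty$. The first $kr$ partial variances are then $1+o(1)$.

Condition on the $n\times r$ factor matrix $F$ and average over the loadings. The last $p'$ columns are independent $\mathcal N(0,I+uFF^\top)$ in the second model and $\mathcal N(0,I)$ in the first. The Kullback–Leibler divergence of the second law from the first is therefore at most
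$$\tfrac14p'u^2E\operatorname{tr}\{(F^\top F)^2\}=\tfrac14p'u^2nr(n+r+1)\to0 .$$

Under the first model, $\min_{j\le kr}d_j\ge\{1-o_P(1)\}\pi^0$. By Pinsker's inequality the same holds under the second. There $\pi_j\le\theta d_j$ for all $j\le kr$ with probability tending to one. By averaging, this also holds for some deterministic sequence of loadings. ∎

## S4 Proof of Theorem 2

The plan is to prove
$$\|\hat\beta-\beta-H^\top\varepsilon\|_\infty=o(\mu_0).\tag{S4}$$
This reduces the problem to a sequence model with a known noise level. In version (b), the design has curvature nearly one outside $O(r)$ exceptional coordinates, so the iteration (3) contracts. The box of radius $\tau$ limits the effect of the exceptions to an $\ell_1$ error $O(r\tau)$ outside $A$. The auxiliary block turns this into a bias $O(r\eta\tau)$, which allows a smaller box in the next round.

**Reductions.** By equivariance, take $\sigma=1$. The output depends only on the Gram matrices of the blocks. So we may multiply each block by an independent uniformly distributed orthogonal matrix. The factors and idiosyncratic terms keep their law. The error of each block now has a uniformly distributed direction, independent of everything else. Its norm is $1+o_P(1)$ by A2.

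We work on the event of Theorem 1(i). Put
$$J=\{j:D_j\le\kappa^{1/2}\},\qquad\chi(A)=\eta\big(|A|^{1/2}+|A\cap J|\big),\qquad\Gamma(v)=\|Xv\|+\eta\|v_{t^c}\|_1 .$$
Then $|J|\le Cr$, and $\chi(t)\to0$ in both versions.

**Lemma 3.** *For every block, every $A$ with $\chi(A)\le1/8$ and every $v$,*
$$\eta\|v_A\|_1\le8\chi(A)\big(\|X'v\|+\eta\|v_{A^c}\|_1\big).\tag{S5}$$
*Moreover,*
$$\eta\|v_t\|_1\le o(1)\Gamma(v),\qquad\|v\|_\infty\le\{1+o(1)\}\Gamma(v),\qquad\|v_{J^c}\|\le\kappa^{-1/3}\Gamma(v).\tag{S6}$$

*Proof.* Let $T(v)=\|v\|_\Sigma+\eta\|v\|_1$. By (S1) and (S3), every block satisfies $\|X'v\|+\eta\|v\|_1=\{1+o(1)\}T(v)$. Hence (S3) gives $\|v\|_\infty\le\{1+o(1)\}T(v)$. Since $\|v\|_\Sigma^2\ge\sum_jD_jv_j^2$, we also have $\|v_{J^c}\|\le\kappa^{-1/4}T(v)$.

Splitting $A$ into $A\setminus J$ and $A\cap J$ gives
$$\eta\|v_A\|_1\le2\chi(A)T(v)\le4\chi(A)\big(\|X'v\|+\eta\|v\|_1\big),$$
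which rearranges to (S5). Taking $A=t$ gives the first part of (S6) and $T(v)\le\{1+o(1)\}\Gamma(v)$. The other two parts follow. ∎

By (S6), $X_t$ has full column rank. Let $\beta^o$ be the least squares fit on $t$ in the main block, padded with zeros. Put $\varepsilon^o=Y-X\beta^o$.

**Lemma 4.** *For some $\mu_1=\{1+o(1)\}\mu_0$, the following hold with probability tending to one, for all $v$:*
$$\|H^\top\varepsilon\|_\infty\le\mu_1,\qquad\|\beta^o-\beta\|_\infty\le\mu_1,\tag{S7}$$
$$\min_{j\in t}\min\big(|\beta_j^o|,\ |\beta_j+h_j^\top\varepsilon|\big)\ge\{1+4a-o(1)\}\mu_0,\tag{S8}$$
$$|\varepsilon^{o\top}Xv|\le\mu_1\big(\sqrt r\,\|Xv\|+\|v_{t^c}\|_1\big),\qquad|\varepsilon^\top Xv|\le\mu_1\big(\sqrt{r+s}\,\|Xv\|+\|v_{t^c}\|_1\big).\tag{S9}$$

*Proof.* Let $P_t$ and $\Pi$ project onto the column spaces of $X_t$ and $(X_t,F)$. Consider four families of vectors, all determined by $(F,Z)$.

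1. The $h_j$. They exist and have norm at most $(1-\delta)^{-1/2}$, by (S3) and Lemma 2 with $c=e_j$ and $A=\emptyset$.
2. The rows $w_j$ of $(X_t^\top X_t)^{-1}X_t^\top$, for which $\beta_j^o-\beta_j=w_j^\top\varepsilon$. The norm $\|w_j\|$ is the supremum of $|v_j|/\|Xv\|$ over $v$ supported on $t$. It is at most $1+o(1)$ by (S6).
3. The vectors $(I-\Pi)X_j=(I-\Pi)Z_j$, which vanish for $j\in t$. Chi-squared concentration and $\log p\prec n$ give $\|Z_j\|^2\le\{1+o(1)\}D_j\le1+o(1)$ for all $j$.
4. An orthonormal basis of the range of $\Pi$ that extends a basis of the range of $P_t$.

For a unit vector $u$ and $U$ uniform on the unit sphere of $\mathbb R^{n'}$,
$$P(|u^\top U|>c)\le2e^{-n'c^2/2}.\tag{S10}$$
By a union bound, any $k\le5p$ of the listed vectors, chosen without reference to $\varepsilon$, have inner products with $\varepsilon$ at most $\sqrt{2\log k/n}+o(\mu_0)$ in absolute value.

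Using all the vectors gives (S7). It also gives (S9), through the decompositions
$$\varepsilon^o=(\Pi-P_t)\varepsilon+(I-\Pi)\varepsilon,\qquad\varepsilon=\Pi\varepsilon+(I-\Pi)\varepsilon,$$
because $\Pi-P_t$ and $\Pi$ have ranks at most $r$ and $r+s$.

Using only $h_j$ and $w_j$ with $j\in t$ gives the bound $\sqrt{2\log s/n}+o(\mu_0)$. By (2) and (S3), $|\beta_j|\ge\{1-o(1)\}(1+4a)\rho^*$ on $t$. Since $\rho^*\le2\mu_0$, subtraction gives (S8). ∎

**Lemma 5.** *We have $\hat\sigma=1+o(1)$ and $\|\hat\beta^{(0)}-\beta^o\|_\infty\le3\hat\sigma$.*

*Proof.* Let $v=\hat\beta^{(0)}-\beta$. Optimality and (S6) give
$$\|\varepsilon-Xv\|+\eta\|v_{t^c}\|_1\le\|\varepsilon\|+\eta\|v_t\|_1\le\|\varepsilon\|+o(1)\Gamma(v).$$
The left side is at least $\Gamma(v)-\|\varepsilon\|$. Hence $\Gamma(v)\le2+o(1)$, and then $\hat\sigma\le1+o(1)$.

By (S9), $|\varepsilon^\top Xv|\le\mu_1(\sqrt{r+s}+1/\eta)\Gamma(v)=o(1)$. Thus $\hat\sigma^2\ge\|\varepsilon\|^2-2\varepsilon^\top Xv\ge1-o(1)$. The last claim follows from (S6) and (S7). ∎

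In particular, $\mu-\mu_1\ge a\mu/3$. Since $(1+a)^2<1+4a$, (S8) also gives $|\beta_j^o|\ge\mu/\kappa$ on $t$. Therefore $\omega(\beta^o_j)$ equals $0$ on $t$ and $\mu$ off $t$.

**Proof of (S4) for version (a).** By (S7), $\beta$ is feasible. So $v=b-\beta$ satisfies $\|v\|_1\le2\|v_t\|_1\le2s\|v\|_\infty$. Feasibility of both vectors gives $\|(I+\Delta)v\|_\infty\le2\mu$, so $\|v\|_\infty\le2\mu+2\eta\|v\|_1$. As $s\eta\to0$, we obtain $\|v\|_1\le Cs\mu$. Finally, $\hat\beta-\beta-H^\top\varepsilon=-\Delta v$, whose entries are $O(s\eta\mu)=o(\mu_0)$.

For version (b), we first analyze one round. The comparison with $\beta^o$ is modeled on Zhang (2013).

**Lemma 6.** *In round $m$, write $\tau=\tau_{m-1}$ and suppose that $\|\hat\beta^{(m-1)}-\beta^o\|_\infty\le\tau$. Then the final $b$ and the set $A$ satisfy*
$$|A|\le s+Cr\tau/\mu,\qquad\|(b-\beta)_{A^c}\|_1\le Cr\tau .$$

*Proof.* Note that $3\le\tau/\mu\le3\sqrt N$. Hence $r\tau/\mu\le3N^{1-\zeta}\prec\eta^{-2}$.

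For a current iterate $b$, put $q_j=|\omega(b_j)-\omega(\beta_j^o)|$ and $q=(\sum_{j\notin J}q_j^2)^{1/2}$. Then
$$q_j\le\min(\mu,\ \kappa|b_j-\beta_j^o|).$$
At $b=0$ we have $q\le\mu\sqrt s$. Suppose inductively that
$$q\le\mu\sqrt s+C_2\sqrt{r\mu\tau},\tag{S11}$$
with $C_2$ chosen below. The right side is $o(\mu/\eta)$.

Let $v=b^+-\beta^o$. Both $b^+$ and $\beta^o$ are feasible in (3), so $\|v\|_\infty\le2\tau$. The first-order optimality condition in the direction of $\beta^o$ gives
$$\|Xv\|^2\le\varepsilon^{o\top}Xv+\sum_j\omega(b_j)\big(|\beta_j^o|-|b_j^+|\big)\le\varepsilon^{o\top}Xv+\sum_jq_j|v_j|-\mu\|v_{t^c}\|_1 .$$
Moreover, $\sum_jq_j|v_j|\le q\|v_{J^c}\|+2|J|\mu\tau$. Put $B=\kappa^{-1/3}q+\mu\sqrt r$ and $Q=(2|J|\mu\tau)^{1/2}$. By (S6) and (S9),
$$\|Xv\|^2+\frac{a\mu}3\|v_{t^c}\|_1\le B\big(\|Xv\|+\eta\|v_{t^c}\|_1\big)+Q^2 .$$
Since $B+Q=o(\mu/\eta)$, we have $B\eta\le a\mu/6$. It follows that
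$$\|Xv\|\le B+Q,\qquad\|v_{t^c}\|_1\le\frac{6(B+Q)^2}{a\mu},\qquad\Gamma(v)\le\{1+o(1)\}(B+Q).\tag{S12}$$

The next value of $q$ therefore satisfies
$$q^+\le\kappa\|v_{J^c}\|\le\kappa^{2/3}\Gamma(v)\le\kappa^{1/4}q+C_1\sqrt{r\mu\tau},$$
where $C_1$ does not depend on $C_2$. Taking $C_2=C_1/(1-\kappa^{1/4})$ preserves (S11).

Because $s\le n$, after $\lceil\log^2n\rceil-1$ iterations we have $q\le C\sqrt{r\mu\tau}$. By (S12) and (S6), the last iterate $b$, with $v=b-\beta^o$, satisfies
$$\|b_{t^c}\|_1\le Cr\tau,\qquad\|v_{J^c}\|^2\le Cr\mu\tau .$$
The first bound gives $|A\setminus t|\le Cr\tau/\mu$. Each $j\in t\setminus A$ has $|v_j|\ge\mu/2$, so the second bound and $|J|\le Cr$ give $|t\setminus A|\le Cr\tau/\mu$. Finally, by (S7),
$$\|(b-\beta)_{A^c}\|_1\le\|b_{t^c}\|_1+2|J|\tau+|t\setminus A|^{1/2}\|v_{J^c}\|+\mu_1|t\setminus A|\le Cr\tau .\qquad∎$$

**Proof of (S4) for version (b).** We show by induction that $\|\hat\beta^{(m)}-\beta^o\|_\infty\le\tau_m$. Lemma 5 gives the case $m=0$.

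Assume the claim for $m-1$. By Lemma 6 and (4),
$$\chi(A)^2\le C\,\frac{s+N^{1-\zeta}}{N\delta^2}=o(\delta).$$
The entries of $\Delta$ are at most $2\eta$ in absolute value. So (S5) gives, for all $j$ and $v$,
$$\sum_{k\in A}\Delta_{jk}v_k\le16\chi(A)\|X'v\|+\eta\|v_{A^c}\|_1 .$$
By Lemma 2, each $g_j$ exists and $\|g_j\|\le16\chi(A)=o(\sqrt\delta)$.

The matrix $G$ is determined by the main block, the earlier auxiliary blocks and $X'$. It is thus independent of $\varepsilon'$. By (S10), with probability tending to one,
$$|g_j^\top\varepsilon'|\le2\|g_j\|\,\mu_0/\sqrt\delta=o(\mu_0)\qquad\text{for all }j.$$
Only $M=O(1)$ such events are needed.

Direct substitution gives
$$\hat\beta^{(m)}-\beta-H^\top\varepsilon=(\Delta-G^\top X')(\beta-b)-G^\top\varepsilon' .$$
The columns of $\Delta-G^\top X'$ indexed by $A$ vanish, and its other entries are at most $3\eta$ in absolute value. Lemma 6 now yields
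$$\|\hat\beta^{(m)}-\beta-H^\top\varepsilon\|_\infty\le Cr\eta\,\tau_{m-1}+o(\mu_0).\tag{S13}$$

We have $\tau_{m-1}\le N^{\zeta/2}\tau_m$ and $r\eta\le N^{-\zeta}\log N$. So the right side of (S13) is $o(\tau_m)$. By (S7),
$$\|\hat\beta^{(m)}-\beta^o\|_\infty\le2\mu+o(\tau_m)\le\tau_m,$$
which completes the induction. Since $M-1\ge1/\zeta$, we have $\tau_{M-1}=3\mu$. Thus (S13) with $m=M$ gives (S4).

**Conclusion.** By (S4), (S7) and (S8),
$$\max_{j\notin t}|\hat\beta_j|\le\{1+o(1)\}\mu_0,\qquad\min_{j\in t}|\hat\beta_j|\ge\{1+4a-o(1)\}\mu_0 .$$
The map $u\mapsto u/(\hat\sigma^2+u^2)^{1/2}$ is increasing, and it equals $\{1+o(1)\}u$ for $u=O(\mu_0)$. The theorem follows. ∎

## S5 Proof of Theorem 3

The idea is to use half of the important variables to cancel the factors from the other half. We work with unnormalized data, in units where $D=I$ and $\sigma=1$.

For a set $B$, let $\Omega_B=I+\sum_{i\in B}\ell_i\ell_i^\top$, so that $\operatorname{cov}(f\mid x_B)=\Omega_B^{-1}$. Choose $B$ of size $\lfloor s/2\rfloor$ to maximize $\det\Omega_B$. This is a standard maximum-volume choice; compare Avron and Boutsidis (2013).

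Fix $j\notin B$, and let $B'=B\cup\{j\}$. For $i\in B'$ put $u_i=\ell_i^\top\Omega_{B'}^{-1}\ell_i$. Then
$$\sum_{i\in B'}u_i\le r,\qquad\det\Omega_{B'\setminus\{i\}}=(1-u_i)\det\Omega_{B'} .$$
By maximality, $u_j$ is the smallest of the $u_i$, so $u_j\le r/(|B|+1)$. Therefore
$$\tilde x_j:=x_j-E(x_j\mid x_B)=z_j+\tilde z_j,\qquad\operatorname{var}(\tilde z_j)=\ell_j^\top\Omega_B^{-1}\ell_j=\frac{u_j}{1-u_j}\to0,$$
uniformly in $j\notin B$, when $r\prec s$. When $L=0$ we have $\tilde z_j=0$.

Let $\rho_0=(1-a/2)\rho^*$. Draw $S$ uniformly among the subsets of $B^c$ of size $s-|B|$, and define $\beta$ by
$$x^\top\beta=c\sum_{i\in B}x_i+\rho_0\sum_{j\in S}\tilde x_j .$$
Here $c$ is so large that, for every $S$, all coefficients on $B$ exceed $\rho_0$. Then $t=B\cup S$. Since $\pi_j\ge1$ and $\rho^*\to0$, every $j\in t$ has
$$|\rho_j|\ge\rho_0/(1+\rho_0^2)^{1/2}\ge(1-a)\rho^* .$$

Under this prior, the probability of exact recovery is maximized by the rule that minimizes the residual sum of squares over the candidate coefficient vectors. Exchanging $i\in S$ for $j\notin t$ changes that sum, from its value at the truth, by
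$$\rho_0^2\|\tilde X_i-\tilde X_j\|^2-2\rho_0\,\varepsilon^\top(\tilde X_j-\tilde X_i).\tag{S14}$$
Chi-squared concentration and $\log p\prec n$ give $\|\tilde X_i-\tilde X_j\|^2=\{2+o_P(1)\}n$, uniformly over pairs.

Given $\varepsilon$, the variables $\varepsilon^\top Z_j/\|\varepsilon\|$ are independent standard normal. The variables $\varepsilon^\top\tilde Z_j/\|\varepsilon\|$ are centered normal with variances $o(1)$, so they are uniformly $o_P(\sqrt{\log p})$. Also $s/2\le|S|\le s$ and $p-s\ge p/2$. The usual asymptotics for maxima of independent normal variables therefore give
$$\max_{i\in S,\ j\notin t}\varepsilon^\top(\tilde X_j-\tilde X_i)=\|\varepsilon\|\Big\{\sqrt{2\log p}+\sqrt{2\log s}+o_P(\sqrt{\log p})\Big\}=\{1+o_P(1)\}\,n\rho^* .$$

For the maximizing pair, (S14) equals $2n\rho_0\rho^*\{-a/2+o_P(1)\}$. This is negative with probability tending to one, so the optimal rule succeeds with probability tending to zero. The success probability of any selector, averaged over $S$, is no larger. Choosing for each $n$ the set $S$ on which the selector does worst proves the theorem. ∎
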